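# A Sharp Communication–Delay Threshold for Online Learning-based Control of Networked Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning-based controller on a remote node acts on old information and can change the plant input only at a limited rate. This paper determines how these two restrictions trade against each other. The plant is fully actuated, has dimension $n$, and contains an unknown $L$-Lipschitz function. The loop delay is $\Delta$, and input updates are at least $\varepsilon$ apart. The largest $\varepsilon$ for which some deterministic controller keeps the tracking error bounded is shown to satisfy

$$\log\frac{1}{L\varepsilon^*}=\max\{1,n-1\}\,L\Delta+O(\log L\Delta).$$

With faster communication, a time-triggered learning controller keeps the error, at all times, within a constant factor of the worst-case error that is unavoidable even for a known model. With slower communication, every deterministic learning algorithm and event-trigger diverges on some smooth, disturbance-free plant. For randomized controllers, an exponential rate is still needed to avoid a doubly exponential error.

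## I. Introduction

Online learning allows a controller to identify unknown dynamics during operation. Its computational cost is often handled by moving the controller to a remote node. The loop then contains a delay, and the input is held constant between transmissions.

Dai et al. [1] bound the tracking error of such an architecture in terms of the computation time and the minimal transmission interval, and interpret the bound as a trade-off between computation and communication. Their bound concerns one design and presupposes that the state remains in a compact set. It leaves open which trade-off is imposed by the control problem itself. Can faster communication compensate for any delay, and how much faster must it be? This paper answers these questions when the delay affects the whole feedback loop.

### A. Related Works

Event-triggered learning with Gaussian processes is analyzed in [3], and computational delays are included in [2], [1]. The tracking guarantee of [2] requires $L\Delta<1/2$. The interplay of model accuracy and control frequency is studied in [4] for linearized models. These works give sufficient conditions for particular controllers.

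Limits that apply to all controllers are available when the model is known. Examples are data-rate theorems [5] and their event-triggered versions with delay [6]. For a known model, predictor feedback can compensate arbitrarily long delays under sampling [7].

For unknown nonparametric dynamics, Xie and Guo [8] showed that scalar discrete-time systems are stabilizable exactly when the Lipschitz constant is below $3/2+\sqrt2$. Vector-valued systems are considered in [9]. The closest continuous-time result is due to Xue and Guo [10], see also [11]. Scalar systems with growth slope $L$ and sampling period $\varepsilon$ are stabilizable if $L\varepsilon<\log4$, and not if $L\varepsilon>7.53$. That result involves no delay. To my knowledge, the joint limit on delay and update rate has not been determined, even for $n=1$.

Several ingredients below are borrowed. Defining a destabilizing function successively on unvisited states goes back to [8], [10]. The controller uses set-membership estimation [12] and prediction [7], and rapid probing inputs appear in [13]. The new ingredients are a multiscale exploration that needs no feedback, and an averaging argument that steers the state into the gaps between its earlier paths.

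### B. Contributions

Let $\kappa=\max\{1,n-1\}$. Up to factors polynomial in $L\Delta$, the critical update rate is shown to be $Le^{\kappa L\Delta}$.

Above this rate, a controller with predetermined update times achieves a tracking error of order $e^{L\Delta}$, which is the optimal order even for a known plant (Theorem 1). Hence every delay can be compensated. Below this rate, no deterministic controller keeps the error bounded, whatever its learning method, trigger, memory or input size (Theorem 2). In particular, event-triggering cannot improve the exponent. A lower bound with exponent one is also proved for randomized controllers and probabilistic guarantees (Theorem 3).

### C. Notation and Structure

The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. The closed unit ball of $\mathbb R^n$ is $\mathbb B$, and $x(I)=\{x(t):t\in I\}$. Constants in $O(\cdot)$ depend only on $n$.

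Section II states the problem. Section III constructs the controller, Section IV presents the lower bounds, and Section V concludes. The proofs are in the appendix.

## II. Problem Setting and Preliminaries

### A. System Description and Control Objective

Consider the system

$$\dot x(t)=f(x(t))+u(t)+w(t),\qquad x,u,w\in\mathbb R^n,\tag{1}$$

with an unknown function $f$ and a measurable disturbance $w$. The objective is to track a known reference $x_r$.

**Assumption 1.** For known constants $L,W>0$ and $\bar w\in[0,W]$, the function $f$ is $L$-Lipschitz on $\mathbb R^n$, and

$$|f(0)|\le W,\qquad |w(t)|\le\bar w,\qquad |x(0)|\le W/L,\qquad |x_r(t)|\le W/L.$$

The constant $W$ only fixes the unit of length. No bound on the state is assumed.

### B. Networked Learning and Control with Delay

A controller is a map from continuous state paths to input signals. It is called *admissible* if it satisfies the following assumption.

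**Assumption 2.** The value $u(t)$ depends only on the restriction of $x$ to $[0,\max\{0,t-\Delta\}]$. Moreover, $u$ is constant on intervals $[t_k,t_{k+1})$, where $t_0=0$ and $t_{k+1}-t_k\ge\varepsilon$.

The update times may depend on the observations, so time-, self- and event-triggered strategies are all included. The controller may use the entire delayed trajectory, and hence any training data selected from it. The closed loop has a unique global solution, obtained successively on intervals of length $\Delta$.

**Remark 1.** Here every path from measurement to input is delayed. This is the case when the control law itself is expensive to evaluate, or when network latency is included, which [1] leaves to future work. In [1], [2], only the learned compensation is delayed. With such an undelayed feedback path, no threshold of the present kind arises: periodic updates $u=-x(t_k)/\varepsilon$ give

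$$|x(t_{k+1})|\le(e^{L\varepsilon}-1)\big(|x(t_k)|+2W/L\big),$$

so the state is bounded whenever $L\varepsilon<\log2$.

### C. Problem Formulation

**Problem 1.** Determine the supremum $\varepsilon^*(\Delta)$ of all $\varepsilon$ for which some admissible controller ensures $\sup_t|x(t)-x_r(t)|<\infty$ for every plant satisfying Assumption 1.

**Problem 2.** When communication is fast enough, determine how much tracking accuracy is lost by not knowing $f$.

A benchmark for Problem 2 is the known function $f(x)=Lx$. Two opposite constant disturbances of size $\bar w$ produce states at time $\Delta$ that differ by $2\bar w(e^{L\Delta}-1)/L$. Every admissible controller therefore has worst-case error at least

$$\bar w\,(e^{L\Delta}-1)/L.\tag{2}$$

Throughout, set

$$D=L\Delta,\qquad h=L\varepsilon,\qquad \kappa=\max\{1,n-1\}.$$

Measuring time in units of $1/L$ and the state in units of $W/L$ gives $L=W=1$, delay $D$, minimal interval $h$, and $\bar w\le1$. All constructions, lemmas and proofs use these units.

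## III. Learning-based Control above the Critical Rate

The controller explores in open loop while it waits for the first measurements. It then switches to predictor feedback.

### A. Exploration without Feedback

For $r>0$ and an integer $q\ge1$, an *$(r,q)$-scan* is the following polygonal path $z$. It starts at $0$, traverses the segments

$$[-r,r]\times\{(k_2r/q,\dots,k_nr/q)\},\qquad k_2,\dots,k_n\in\{-q,\dots,q\},$$

in order of nondecreasing $k_n$, and returns to $0$. For $n=1$ there is one segment. Each segment and each straight connecting move is traversed at constant speed in time $h$. The scan lasts at most $3(3q)^{n-1}h$.

Under the input $u=\dot z$, the state is $x=z+c$ with an unknown drift $c$. This drift may be much larger than the line spacing, but it cannot open large holes in the explored region.

**Lemma 1.** Let $z$ be an $(r,q)$-scan lasting at most one time unit. Suppose that $|c|\le b\le r$ and $|\dot c|\le2\sqrt n\,r$ during the scan. Then every $p$ with $|p|_\infty\le r-b$ is within $4\sqrt n\,r/q$ of the path $z+c$.

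*Proof:* See appendix.

Define

$$J=\lceil D\rceil+1,\quad a_j=33e^J-13e^j,\quad b_j=4e^j,\quad q_j=\lceil1000\sqrt n\,Je^j\rceil.$$

The exploration has rounds $j=1,\dots,J$, and round $j$ occupies $[j-1,j]$. In this round, $z$ performs the scans

$$(a_je^{-i}+b_j,\ q_j),\qquad i=0,\dots,J-j,\tag{3}$$

one after another and then rests at $0$. The input on $[0,J)$ is $u=\dot z$. Early rounds are coarse and brief, because the drift they cause has the longest time to grow.

**Lemma 2.** There is a constant $c_n>0$ with the following property. If Assumption 1 holds, $D\ge20$ and

$$h\le c_nD^{-n}e^{-\kappa D},\tag{4}$$

then $h\le1/4$, the scans of each round last at most $1/2$ in total, and:

1. $|x(J)|\le4e^J$ and $\int_0^Je^{-t}|x(t)|\,dt\le4J+1$.
2. $|x(t)|_\infty\le a_j$ for $j=0,\dots,J$ and $t\in[j,J]$.
3. For $j=1,\dots,J$ and $|p|_\infty\le a_j$,
$$\operatorname{dist}\big(p,x([0,j])\big)\le\frac{33+e^{1-j}|p|}{200J}.$$

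*Proof:* See appendix.

By statements 2 and 3, each round covers all states that later rounds can visit.

### B. Controller Design and Performance Analysis

After the exploration, the input is updated at $s_k=J+k/4$, $k\ge0$. At time $s_k$, the trajectory is known up to $\sigma_k=s_k-D$. The controller takes three steps.

1. It selects a $1$-Lipschitz function $\hat f_k$ with $|\dot x-u-\hat f_k(x)|\le\bar w$ almost everywhere on $[0,\sigma_k]$. The true $f$ is one such function. On paths that admit none, the input is set to zero.
2. It solves $\dot{\hat x}_k=\hat f_k(\hat x_k)+u$ from $\hat x_k(\sigma_k)=x(\sigma_k)$, using the inputs already chosen.
3. It applies on $[s_k,s_{k+1})$ the constant input for which $\hat x_k(s_{k+1})=x_r(s_{k+1})$.

**Theorem 1.** Let Assumption 1 hold, let $D\ge20$, and suppose that (4) is satisfied. Then this controller is well defined and admissible, and in the original units

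$$\sup_{t\ge0}|x(t)-x_r(t)|\le250\sqrt n\,e^{L\Delta}\,W/L.\tag{5}$$

At the update instants, the limit superior of the tracking error is at most $4e^{L\Delta}\bar w/L$.

*Proof:* See appendix.

For $\bar w=W$, the bound (5) matches (2) up to a factor depending only on $n$. This answers Problem 2, with the learning transient included. Fast updates are needed only during the exploration. Afterwards the rate is $4L$, regardless of the delay.

## IV. Limits of Event-triggered Control and Online Learning

In this section, $x(0)=0$ and $w=0$.

### A. Effects of the Delay and the Hold

Two mechanisms explain the exponent $\kappa$. First, a visit to unexplored states at distance $R$ lasts about $h$ or longer. It causes an unknown displacement of about $hR$, which is amplified by $e^D$ before the controller can react. This suggests $h\lesssim e^{-D}$.

Second, confinement to a ball of radius $R$ calls for data with spacing about $Re^{-D}$. A held input explores one nearly straight line, so about $e^{(n-1)D}$ updates are needed before the state leaves the ball.

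The following lemmas are used to make both arguments rigorous. Set

$$\lambda_0=\frac1{100D},\qquad\alpha=1-\lambda_0.$$

**Lemma 3.** Let $D\ge3$ and fix an admissible controller. For $\theta\in\mathbb B$, let $x^\theta$ be the closed-loop trajectory for

$$f^\theta(x)=\alpha x+g(x)+\theta\psi(x),$$

where $\psi\ge0$ is scalar and every $g+\theta\psi$ is $\lambda_0$-Lipschitz. Suppose that all $x^\theta$ coincide on $[0,\tau]$, and that $\int_\tau^{\tau+2}\psi(x^{\theta^\circ})\,dt\ge S$ for some $\theta^\circ\in\mathbb B$. Then, for $t\in[\tau+D-1,\tau+D]$ and $0\le t'\le t-1$, the map $\Phi(\theta)=x^\theta(t)-x^\theta(t')$ satisfies

$$\langle\Phi(\theta)-\Phi(\theta'),\theta-\theta'\rangle\ge\frac{Se^D}{100}|\theta-\theta'|^2\qquad\text{for all }\theta,\theta'\in\mathbb B.\tag{6}$$

*Proof:* See appendix.

Thus an unlearned part of $f$ can displace the state in every direction, also relative to its own earlier positions. The next lemma shows that visits to new states cannot be arbitrarily brief.

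**Lemma 4.** Let Assumptions 1 and 2 hold with $h\le1$. Let $T$ be the first time at which $|x|=\varrho$, where $\varrho\ge1$, and let $0<\eta\le1$. Then $|x|\ge(1-\eta)\varrho$ on an interval of length $\eta h/8$ with endpoint $T$.

*Proof:* See appendix.

### B. The Critical Rate

**Theorem 2.** There is a constant $D_n$ with the following property. If $D\ge D_n$ and

$$h\ge D^{4\kappa+3}e^{-\kappa D},\tag{7}$$

then for every admissible controller there is a function $f\in C^\infty$ satisfying Assumption 1 such that, in the original units,

$$\max_{t\le j\Delta+2/L}|x(t)|\ge2^jW/L\qquad\text{for all }j\ge1.$$

*Proof:* See appendix.

The state therefore leaves every compact set, however small $W$ is. Together with Theorem 1, this determines the threshold in Problem 1 up to polynomial factors.

**Corollary 1.** For all sufficiently large $D=L\Delta$,

$$c_nD^{-n}e^{-\kappa D}\le L\varepsilon^*(\Delta)\le D^{4\kappa+3}e^{-\kappa D}.$$

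Consequently, as $L\varepsilon\to0$, the supremum $\Delta^*$ of the tolerable delays satisfies

$$L\Delta^*=\frac{1}{\max\{1,n-1\}}\log\frac1{L\varepsilon}+O\Big(\log\log\frac1{L\varepsilon}\Big).$$

*Proof:* Combine Theorems 1 and 2, and note that the set of admissible controllers shrinks when $\Delta$ or $\varepsilon$ increases. ∎

**Remark 2.** Theorem 2 also holds for plants in the canonical form $\dot q_1=q_2,\dots,\dot q_m=f(q_1,\dots,q_m)+u$ with $q_i\in\mathbb R^n$, as used in [2]. Take zero initial conditions and let $f$ depend only on $q_m$. Then $q_m$ obeys (1), and the other states carry no additional information.

### C. Randomized Controllers

Guarantees in learning-based control are often probabilistic. A *randomized controller* is a measurable family of admissible controllers indexed by a random seed whose law does not depend on $f$. The seed may include the noise on the training data.

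**Theorem 3.** There is a constant $C_n$ with the following property. Let $D\ge3$, $h\le1$ and $B\ge2$. For every randomized controller, there is a smooth $f$ satisfying Assumption 1 such that

$$\Pr\Big\{\sup_t|x(t)-x_r(t)|\le BW/L\Big\}\le C_nD\log B\,\Big(\frac{D^3e^{-D}}{h}\Big)^n.$$

*Proof:* See appendix.

For $h\ge e^{-(1-\eta)D}$ with fixed $\eta\in(0,1)$, a guarantee with probability $1/2$ thus requires

$$\log B\ge\frac{e^{\eta nD}}{2C_nD^{3n+1}}.$$

For $n\le2$, the exponent needed to attain (5) is therefore the same with and without randomization.

## V. Conclusions

Learning an unknown Lipschitz plant in a delayed loop requires a peak update rate of $Le^{\max\{1,n-1\}L\Delta}$, up to polynomial factors. Above this rate, the missing model costs only a constant factor in worst-case accuracy. Below it, no deterministic strategy keeps the error bounded. The decisive resource is the shortest interval between updates, since the long-run average rate need not grow with the delay.

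The positive result uses exact state measurements and large inputs, and it takes $\Delta$ as given rather than bounding the running time of the estimator. The lower bounds hold even with these freedoms. The polynomial factor, the exact exponent for higher-order plants, and the randomized exponent for $n\ge3$ remain open.

## Appendix

### A. Proof of Lemma 1

For $n=1$, the path $z+c$ takes a value at most $-r+b$ and a value at least $r-b$. It therefore passes through $p$.

Let $n\ge2$. Call the segments with $k_n=k$, together with the moves that follow them, *layer $k$*. Let $T_k$ be its starting time. Each layer lasts at most $1/(2q+1)$, so $c$ moves by at most $\sqrt n\,r/q$ during it. The numbers

$$\phi_k=kr/q+(c(T_k)-p)_n$$

satisfy $\phi_{-q}\le0\le\phi_q$ and $|\phi_{k+1}-\phi_k|\le2\sqrt n\,r/q$. Hence $|\phi_k|\le2\sqrt n\,r/q$ for some $k$.

The point $p-c(T_k)$ lies in $[-r,r]^n$. Rounding its coordinates $2,\dots,n-1$ to the grid and replacing its last coordinate by $kr/q$ gives a point $z(t)$ of layer $k$ within distance $3\sqrt n\,r/q$. Adding $|c(t)-c(T_k)|\le\sqrt n\,r/q$ proves the claim. ∎

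### B. Proof of Lemma 2

Every number $a=a_je^{-i}$ in (3) satisfies $a\ge20e^j=5b_j$. The corresponding scan radius is thus $r\le1.2a$, and the radii of one round sum to $O(e^J)$. Round $j$ has at most $J$ scans, each lasting $O(hJ^{n-1}e^{(n-1)j})$. Their total duration is $O(hJ^ne^{\kappa J})$, and

$$\int_0^Je^{-t}|z|\,dt=O\Big(hJ^{n-1}e^J\sum_{j=1}^Je^{(n-2)j}\Big)=O(hJ^ne^{\kappa J}).$$

For small $c_n$, condition (4) makes $h\le1/4$, the duration at most $1/2$, and the integral at most $1$.

The drift $c=x-z$ satisfies $|c(0)|\le1$ and $|\dot c|=|f(x)+w|\le|c|+2+|z|$. Gronwall's inequality gives

$$|c(t)|+2\le4e^t,\qquad t\le J.\tag{8}$$

Since $z(J)=0$, statement 1 follows.

In round $i$, we have $|x|_\infty\le a_i+2b_i=33e^J-5e^i\le a_{i-1}$. The sequence $a_i$ is decreasing and $|x(J)|\le a_J$, which proves statement 2.

During a scan of round $j$, (8) gives $|c|\le b_j$ and $|\dot c|\le b_j+\sqrt n\,r\le2\sqrt n\,r$. Given $|p|_\infty\le a_j$, choose the smallest $a=a_je^{-i}$ in (3) with $a\ge|p|_\infty$. Then $a\le33e^j+e|p|$. By Lemma 1, the distance from $p$ to the trajectory is at most $4.8\sqrt n\,a/q_j\le ae^{-j}/(200J)$. This is statement 3. ∎

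### C. Proof of Theorem 1

*Step 1: The steering input exists.* Let $p=\hat x_k(s_k)$ and $p'=x_r(s_{k+1})$. On continuous paths $\xi:[0,1/4]\to\mathbb R^n$, define

$$(\mathcal T\xi)(t)=p+4t(p'-p)+\int_0^t\hat f_k(\xi)-4t\int_0^{1/4}\hat f_k(\xi).$$

This map is a contraction in the supremum norm, with constant $\max_t2t(1-4t)=1/8$. Its fixed point runs from $p$ to $p'$ and solves $\dot\xi=\hat f_k(\xi)+u$ for a constant $u$. Since $\mathcal T$ maps the constant path $p$ to the straight line from $p$ to $p'$,

$$|\hat x_k(t)-p|\le\tfrac87|p'-p|,\qquad t\in[s_k,s_{k+1}].\tag{9}$$

Admissibility follows from the construction and Lemma 2.

*Step 2: Prediction error.* The function $\hat f_k-f$ is $2$-Lipschitz and has norm at most $2\bar w$ on $x([0,\sigma_k])$. For $t\in[\sigma_k,s_{k+1}]$, Gronwall's inequality yields

$$|x(t)-\hat x_k(t)|\le\int_{\sigma_k}^te^{t-s}\Big(3\bar w+2\operatorname{dist}\big(x(s),x([0,\sigma_k])\big)\Big)ds.\tag{10}$$

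Let $T$ be the first time after $J$ with $|x|=20e^J=a_J$, or $T=\infty$ if there is none. Consider $t\in[\sigma_k,\min\{s_{k+1},T\}]$. Put $j=\min\{\lfloor\sigma_k\rfloor,J\}$, which is at least $1$.

Statement 2 of Lemma 2 and the definition of $T$ give $|x(s)|_\infty\le a_j$ on $[\sigma_k,t]$. By statement 3, the bracket in (10) is at most

$$3+\frac{33+e^{1-j}|x(s)|}{100J}.$$

If $\sigma_k<J$, then $j>\sigma_k-1$, and statement 1 gives $\int_{\sigma_k}^te^{-s}|x|\,ds\le4J+21\le5J$. If $\sigma_k\ge J$, then $e^{-j}|x(s)|\le20$. In both cases,

$$e^{-j}\int_{\sigma_k}^te^{t-s}|x(s)|\,ds\le5eJ\,e^{t-\sigma_k}.$$

Consequently,

$$|x(t)-\hat x_k(t)|\le\Big(3+\frac{0.33}{J}+\frac{e^2}{20}\Big)e^{D+1/4}\le2e^J.\tag{11}$$

*Step 3: Boundedness.* Suppose that $T\in(s_k,s_{k+1}]$. Then $|x(s_k)|\le4e^J$. For $k=0$ this is Lemma 2. For $k\ge1$ it follows from (11) and $\hat x_{k-1}(s_k)=x_r(s_k)$.

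Now (11) gives $|\hat x_k(s_k)|\le6e^J$, and (9) gives $|\hat x_k(T)|\le14e^J$. Applying (11) again yields $|x(T)|\le16e^J$, a contradiction. Thus $T=\infty$. Together with statement 2 for $j=0$, this shows $|x|\le33\sqrt n\,e^{D+2}$ at all times, which implies (5).

*Step 4: Ultimate bound.* We have $\operatorname{dist}(x(s),x([0,s-D-1]))\to0$ as $s\to\infty$. Otherwise the bounded trajectory would contain infinitely many points whose pairwise distances are bounded away from zero. Since $s-D-1\le\sigma_k$ in (10),

$$\limsup_k|x(s_k)-x_r(s_k)|\le3\bar we^{D+1/4}\le4\bar we^D.\qquad∎$$

### D. Proof of Lemma 3

By Assumption 2, the input on $[0,\tau+D]$ does not depend on $\theta$. Put $\vartheta=\theta-\theta'$ and $y=x^\theta-x^{\theta'}$. Then $y=0$ on $[0,\tau]$, and on $[\tau,\tau+D]$

$$|\dot y-\alpha y-\vartheta\psi(x^{\theta'})|\le\lambda_0|y|.$$

The function $P(t)=\int_\tau^te^{-\alpha(s-\tau)}\psi(x^{\theta'}(s))\,ds$ is nondecreasing. Gronwall's inequality therefore gives

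$$\big|e^{-\alpha(t-\tau)}y(t)-P(t)\vartheta\big|\le(e^{\lambda_0D}-1)P(t)|\vartheta|\le0.02P(t)|\vartheta|.\tag{12}$$

For $t$ and $t'$ as in the lemma, it follows that

$$\langle y(t)-y(t'),\vartheta\rangle\ge(0.98-1.02e^{-\alpha})e^{\alpha(t-\tau)}P(t)|\vartheta|^2\ge\tfrac12e^{D-1.01}P(t)|\vartheta|^2.$$

It remains to bound $P(t)$ from below. Let $S^\circ=\int_\tau^{\tau+2}\psi(x^{\theta^\circ})\,ds\ge S$. Applied to the pair $(\theta',\theta^\circ)$, inequality (12) gives $|x^{\theta'}-x^{\theta^\circ}|\le2.04e^2S^\circ$ on $[\tau,\tau+2]$. The function $\psi$ is $\lambda_0$-Lipschitz, because both $g\pm\theta\psi$ are for $|\theta|=1$. Hence

$$\int_\tau^{\tau+2}\psi(x^{\theta'})\,ds\ge(1-4.08e^2\lambda_0)S^\circ\ge S/2.$$

As $t\ge\tau+2$, we obtain $P(t)\ge e^{-2}S/2$. Since $e^{-3.01}/4>1/100$, (6) follows. ∎

### E. Proof of Lemma 4

Suppose first that $(T-h/2,T)$ contains no update time. Then $T\ge h/2$, and on this interval $u$ is constant, $|x|\le\varrho$ and $|f(x)|\le2\varrho$. Integrating (1) gives $|u|\le4\varrho/h+2\varrho$, so $|\dot x|\le8\varrho/h$. The claim holds on $[T-\eta h/8,T]$.

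Otherwise, $u$ is constant on a neighborhood of $[T,T+h/2]$. Let $v=\dot x(T)$. Since $T$ is a first hitting time, $\langle v,x(T)\rangle\ge0$. Thus $|x(T)+sv|\ge\max\{\varrho,s|v|\}$ for $s\ge0$. For $0\le s\le h/2$, Gronwall's inequality gives

$$|x(T+s)-x(T)-sv|\le(e^s-1-s)|v|\le s^2|v|\le s|x(T)+sv|.$$

Hence $|x(T+s)|\ge(1-s)\varrho$, and the claim holds on $[T,T+\eta h/8]$. ∎

### F. Proof of Theorem 2

*Step 1: Parameters and bump functions.* Decreasing $h$ enlarges the set of admissible controllers, so assume equality in (7). Set

$$N=\lceil D\rceil,\quad m=\lceil2\kappa D\rceil,\quad\lambda=\frac{\lambda_0}{m},\quad Q=\frac{256N^2}{\lambda h},\quad R_j=2^jQ.$$

Since $Q=O(D^4/h)$, for large $D$ we have

$$h\le\tfrac12,\qquad2\le Q\le e^{\kappa D}/1000,\qquad4Q\le2^m.\tag{13}$$

For a nonempty set $G$ and $\delta>0$, let $\chi_{G,\delta}$ be the convolution of

$$\min\big\{\delta/2,\ \max\{0,\,3\delta/4-\operatorname{dist}(\cdot,G)\}\big\}$$

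with a smooth probability density supported in $(\delta/4)\mathbb B$. This function is smooth, nonnegative and $1$-Lipschitz. It equals $\delta/2$ on $G$ and vanishes at distance at least $\delta$ from $G$.

*Step 2: The induction.* We construct times $\tau_j$ with $\tau_0=0$ and $0\le\tau_{j+1}-\tau_j\le D$, vectors $\theta_j\in\mathbb B$, and smooth $\lambda$-Lipschitz functions $\psi_j\ge0$ with $\psi_0\equiv1$. Let $x_j$ be the closed-loop trajectory for

$$f_j(x)=\alpha x+\sum_{i<j}\theta_i\psi_i(x).$$

The following properties are maintained.

- **(a)** For $1\le i\le j$, $\psi_i=0$ on $\{|x|\le2^i\}$ and $\nabla\psi_i=0$ on $\{|x|\ge2R_i\}$.
- **(b)** For $0\le i\le j$, $|x_j|\le R_i$ on $[0,\tau_i]$.
- **(c)** $\psi_j(x_j(t))=0$ for $t<\tau_j$, and $\int_{\tau_j}^{\tau_j+2}\psi_j(x_j)\,dt\ge2^j$.

They hold for $j=0$. By (a) and (13), at most $m$ gradients $\nabla\psi_i$ are nonzero at any point. Every sum $\sum_i\theta_i\psi_i$ with $\theta_i\in\mathbb B$ is thus $\lambda_0$-Lipschitz. Its value at the origin is $\theta_0$, so all functions $f$ considered below satisfy Assumption 1.

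Assume (a)–(c) for $j$, and let $x^\theta$ be the trajectory for $f_j+\theta\psi_j$. By (c) and uniqueness, $x^\theta=x_j$ on $[0,\tau_j]$. Hence (b) is preserved for $i\le j$, whichever $\theta_j$ is chosen. Moreover, Lemma 3 applies with $\tau=\tau_j$ and $\theta^\circ=0$, and the constant in (6) is

$$r=2^je^D/100.$$

*Step 3: Suppose that some $x^\theta$ reaches radius $2R_j$ by time $\tau_j+D$.* Choose this $\theta$ as $\theta_j$. Put $d=R_j/N$ and $\varrho_l=R_j+ld$ for $l=0,\dots,N$. Let $T_l$ be the first time from $\tau_j$ on with $|x^\theta|=\varrho_l$. Since $T_N-T_0\le D\le N$, some $l$ satisfies $T_{l+1}-T_l\le1$. Define

$$\tau_{j+1}=T_l,\qquad G=\{|x|\ge\varrho_l+d/2\},\qquad\psi_{j+1}=\lambda\chi_{G,d/2}.$$

Up to time $T_l$, we have $|x^\theta|\le\varrho_l\le R_{j+1}$. Also, $\psi_{j+1}$ vanishes on the ball of radius $\varrho_l\ge2^{j+1}$ and is constant on $G$. This gives (a), (b) and the first part of (c).

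Apply Lemma 4 at $T_{l+1}$ with $\eta=1/(4N)$. Since $\eta\varrho_{l+1}\le d/2$, the trajectory spends time at least $h/(32N)$ in $G$ during $[T_l,T_l+2]$. The integral in (c) is therefore at least

$$\frac{\lambda d}{4}\cdot\frac{h}{32N}=\frac{\lambda hR_j}{128N^2}=2^{j+1}.$$

*Step 4: Suppose that $|x^\theta|<2R_j$ on $[0,\tau_j+D]$ for every $\theta$.* Inequality (6), with $t'=0$ and two opposite unit vectors, gives $2r\le4R_j$. For $\kappa=1$ this contradicts (13). Hence $\kappa=n-1\ge2$. Define

$$\tau_{j+1}=\tau_j+D-2,\quad I=[\tau_{j+1}+1,\tau_{j+1}+2],\quad\tau^-=\tau_{\max\{j-m,0\}},\quad\delta=3hR_j.$$

Then

$$2^{j+1}\le\delta<2R_j,\qquad\delta/r=O(D^4e^{-D}).$$

By (b) and (13), the trajectory up to time $\tau^-$ lies in $2^j\mathbb B$. The remaining past $[\tau^-,\tau_{j+1}]$ has length at most $(m+1)D$. Divide it into $M=O(D^2/h)$ intervals of length at most $h$ on which the input is constant. The intervals and the inputs do not depend on $\theta$.

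Call $(t,\theta)\in I\times\mathbb B$ *bad* if

$$|x^\theta(t)|<2\delta\qquad\text{or}\qquad\operatorname{dist}\big(x^\theta(t),x^\theta([\tau^-,\tau_{j+1}])\big)<\delta.$$

Fix $t\in I$ and draw $\theta$ uniformly from $\mathbb B$. By (6) with $t'=0$, the first condition confines $\theta$ to a set of diameter at most $4\delta/r$. Its probability is at most $(4\delta/r)^n$.

For the second condition, consider one of the $M$ intervals, with left endpoint $t'$. Let $\ell$ be a line through the origin that contains its input value. The drift $f_j+\theta\psi_j$ has norm at most $3R_j$ along the trajectory, so $x^\theta$ stays within $\delta$ of $x^\theta(t')+\ell$ on this interval. If $x^\theta(t)$ is within $\delta$ of this piece of the trajectory, then

$$\operatorname{dist}(\Phi(\theta),\ell)\le2\delta,\qquad\Phi(\theta)=x^\theta(t)-x^\theta(t').\tag{14}$$

Suppose that $\theta$ and $\theta'$ satisfy (14) and that $\theta-\theta'$ is orthogonal to $\ell$. Then (6) gives $r|\theta-\theta'|^2\le4\delta|\theta-\theta'|$. Thus every section of the set (14) orthogonal to $\ell$ has diameter at most $4\delta/r$. By Fubini's theorem, this set has probability $O((\delta/r)^{n-1})$.

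Summing over the intervals, $(t,\theta)$ is bad with probability

$$O\big(M(\delta/r)^\kappa\big)=O\big(D^{4\kappa+2}e^{-\kappa D}/h\big)=O(1/D).$$

For large $D$, this is at most $1/2$, uniformly in $j$ and $t$. Integrating over $I$ yields a vector $\theta_j$ for which the times $t\in I$ that are not bad have measure at least $1/2$. Let $G$ be the set of states $x^{\theta_j}(t)$ at these times, and put $\psi_{j+1}=\lambda\chi_{G,\delta}$.

The set $G$ lies in $2R_j\mathbb B$. It has distance at least $\delta$ from $2^{j+1}\mathbb B$ and from the entire trajectory up to $\tau_{j+1}$. This gives (a) and the first part of (c). Property (b) holds by the hypothesis of this step. The integral in (c) is at least $\lambda\delta/4=192N^22^j\ge2^{j+1}$. The induction is complete.

*Step 5: The destabilizing function.* Let $f(x)=\alpha x+\sum_{i\ge0}\theta_i\psi_i(x)$. By (a), the sum is locally finite. Hence $f$ is smooth and satisfies Assumption 1. For $j\ge1$, it agrees with $f_j$ on $2^j\mathbb B$.

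By (a) and (c), $x_j$ reaches the boundary of this ball by time $\tau_j+2\le jD+2$. Until it first does so, $x_j$ is also the closed-loop trajectory for $f$. ∎

### G. Proof of Theorem 3

We draw $f$ at random and prove the bound for each fixed seed. By Fubini's theorem, the bound then holds for some fixed $f$.

Let $N=\lceil D\rceil$ and $\psi_0\equiv1$. For $i\ge1$, define

$$\varrho_i=e^{(i-1)/N},\quad d_i=\varrho_{i+1}-\varrho_i,\quad G_i=\{|x|\ge\varrho_i+d_i/2\},\quad\psi_i=\lambda_0\chi_{G_i,d_i/2}.$$

Take $f(x)=\alpha x+\sum_{i\ge0}\theta_i\psi_i(x)$, with $\theta_i$ independent and uniform on $\mathbb B$. The sum is locally finite and the gradients have disjoint supports. Thus $f$ is smooth and satisfies Assumption 1.

Set $T_0=0$, and for $i\ge1$ let $T_i$ be the first time with $|x|=\varrho_i$. Call $i$ *fast* if $i=0$ or $T_{i+1}\le T_i+1<\infty$. Call $i$ *terminal* if it is fast and $|x(T_i+D)|\le\varrho_{i+N+1}$.

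If $i$ is fast but not terminal, then $T_{i+N+1}-T_{i+1}\le D\le N$. One of $i+1,\dots,i+N$ is then fast. Therefore, if $\sup_t|x|\le B+1$, the largest fast index exists, is terminal, and is at most $N\log(B+1)$.

Fix $i\ge1$ and all coefficients except $\theta_i$. Then $T_i$ and the trajectory up to $T_i$ do not depend on $\theta_i$. Suppose that $i$ is fast for some value of $\theta_i$. We have $d_i\ge\varrho_i/N$ and $d_i\ge\varrho_{i+1}/(2N)$. For this value, Lemma 4 with $\eta=1/(4N)$ gives

$$\int_{T_i}^{T_i+2}\psi_i(x)\,dt\ge S:=\frac{\lambda_0h\varrho_i}{128N^2}.$$

By Lemma 3 with $t'=0$, the values of $\theta_i$ for which $i$ is terminal form a set of diameter at most

$$\frac{200\varrho_{i+N+1}}{Se^D}=O(D^3e^{-D}/h).$$

The same bound holds for $i=0$, with $S=2$. Each index is thus terminal with probability $O((D^3e^{-D}/h)^n)$. A union bound over $0\le i\le N\log(B+1)$ proves the theorem. ∎

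## References

[1] X. Dai, A. Lederer, Z. Yang, S. Zhang, L. Wan, Y. Tang, and S. Hirche, "Event-triggered control and online learning for networked systems under computational delays," arXiv:2608.29576, 2026.

[2] X. Dai, A. Lederer, Z. Yang, and S. Hirche, "Can learning deteriorate control? Analyzing computational delays in Gaussian process-based event-triggered online learning," in *Proc. Learning for Dynamics and Control*, 2023.

[3] J. Umlauft and S. Hirche, "Feedback linearization based on Gaussian processes with event-triggered online learning," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[4] R. Römer, L. Brunke, S. Zhou, and A. P. Schoellig, "Is data all that matters? The role of control frequency for learning-based sampled-data control of uncertain systems," arXiv:2403.09504, 2024.

[5] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, vol. 49, 2004.

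[6] M. J. Khojasteh, P. Tallapragada, J. Cortés, and M. Franceschetti, "The value of timing information in event-triggered control," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[7] I. Karafyllis and M. Krstic, "Nonlinear stabilization under sampled and delayed measurements, and with inputs subject to delay and zero-order hold," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[8] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Autom. Control*, vol. 45, 2000.

[9] Z. Liu, "A game-theoretic characterization of feedback capability for fully coupled vector-valued nonparametric systems," arXiv:2608.08028, 2026.

[10] F. Xue and L. Guo, "On limitations of the sampled-data feedback for nonparametric dynamical systems," *J. Syst. Sci. Complex.*, vol. 15, 2002.

[11] L. Guo, "Exploring the capability and limits of the feedback mechanism," in *Proc. International Congress of Mathematicians*, vol. III, 2002.

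[12] M. Milanese and C. Novara, "Set membership identification of nonlinear systems," *Automatica*, vol. 40, 2004.

[13] M. Ornik, S. Carr, A. Israel, and U. Topcu, "Control-oriented learning on the fly," *IEEE Trans. Autom. Control*, vol. 65, 2020.
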